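# Locating the Exposed Sources of an SIR Epidemic in Well-Connected Geometric Networks: Bounded Error from Dimension Six On

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to find an unknown number of information sources from one snapshot of the Susceptible-Infected-Recovered (SIR) process on a random geometric network in $\mathbb R^d$. Only the positions of the currently infected nodes are observed. We assume a local connectivity condition, which we verify for every positive infection probability and every recovery probability when the node density is a large enough constant. Suppose that $d\ge6$, that boundedly many sources are separated by a large constant, and that the snapshot time $t$ is large compared with their distances. We give an algorithm that, with probability close to one, reports no false source and locates within a constant distance every surviving source that is a sufficiently sharp corner of the convex hull of the surviving sources. For $2\le d\le5$, the error and the required separation are $t^{(5-d)/8}$ up to logarithmic factors. We also show that, when nodes recover, sources deep inside the convex hull disappear from late snapshots. In the plane, with recovery and a smooth connection function, bounded error is impossible from these observations.

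**Index Terms**—Information source detection, multiple information sources, random geometric graphs, first-passage percolation

## 1 Introduction

Tracing a disease or a rumor back to its origins is a basic inverse problem on networks. Shah and Zaman [1] analyzed it on trees under the SI model. Zhu and Ying [2] treated the SIR model, in which recovered nodes look like susceptible ones. Chen, Zhu and Ying [3] allowed several sources. On regular trees, with a known number of well-separated sources, they proved that each of their estimators is within a constant distance of a source with high probability. For networks with cycles, and for counting the sources, they proposed heuristics.

Guarantees were later obtained for Erdős–Rényi graphs [4], [5], by comparing the outbreak with a tree. Networks formed by proximity do not allow this comparison, because they are full of short cycles and grow only polynomially. Berenbrink et al. [6], for example, prove theorems on trees and study random geometric graphs by simulation. For a different process, the trace of a random walk on $\mathbb Z^d$, Goenka, Keevash and Przybyłowski [7] showed that the source can be located when $d\ge5$ and cannot when $d\le2$.

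The difficulty on a geometric network is the roughness of the infection front. The argument of [2], [3] uses infected nodes that stay within a constant of the sphere of radius $t$ about a source. For first-passage percolation on random geometric graphs, the infected region is asymptotically a ball [8], and the quantitative shape theorem of de Lima and Valesin [9] has error $\sqrt t$ up to a logarithmic factor. Fitting a ball to an SI snapshot therefore locates a single source to that accuracy. Sharper fluctuation estimates exist for some rotationally invariant metrics [10], including a small power saving for Riemannian ones [11], but they do not give a bounded error.

This paper shows that the sources can be located far more accurately than these estimates locate the front. Under the conditions stated in the abstract, averaging the front over directions gives error $t^{3/8+o(1)}$ in the plane, $t^{1/4+o(1)}$ in three dimensions, and a constant from dimension six on. The number of sources need not be known. We know of no earlier bounded-error guarantee for an epidemic on these networks, even for one source under the SI model.

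The proof uses Talagrand's inequality and his way of applying it to passage times [12], and the straightness argument of Newman [13] and Howard and Newman [14]. The planar lower bound is a deformation argument of Mermin–Wagner type [15]. The main new steps are a concentration bound for angular averages of the front (Lemma 9) and a bound, uniform in time, on the information lost through recovery (Lemma 10).

## 2 Basic Model

### 2.1 SIR Model

Fix $d\ge2$, a density $\rho>0$, and a measurable *connection function* $f:[0,\infty)\to[0,1]$ with $f=0$ on $(1,\infty)$ and $f_0:=\inf_{[0,1/2]}f>0$. The *ordinary nodes* form a Poisson process of intensity $\rho$ in $\mathbb R^d$. The *sources* $\zeta_1,\dots,\zeta_S$ are further nodes at distinct deterministic positions. Nodes $x,y$ are joined independently with probability $f(|x-y|)$. The usual random geometric graph has $f=\mathbf 1_{[0,1]}$.

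The dynamics are those of [3]. Time is slotted, and initially only the sources are infected. In each slot an infected node infects each susceptible neighbor with probability $q\in(0,1]$ and then recovers permanently with probability $p\in[0,1]$.

We use the standard path representation. Give each node an infectious period $Y_x$, and each ordered pair a delay $X_{xy}$. These are independent geometric variables on $\{1,2,\dots\}$ with parameters $p$ and $q$, with $Y_x=\infty$ if $p=0$. The arc $(x,y)$ is *open* if $x,y$ are joined and $X_{xy}\le Y_x$. The delay of an open path is the sum of the delays of its arcs.

Let $T(x,y)$ be the least delay of an open path of ordinary nodes from $x$ to $y$. Let $\tau_i(y)$ be the least delay of an open path from $\zeta_i$ to $y$ whose other nodes are ordinary. Optimal paths are called *geodesics*. Node $y$ is infected at time $\tau(y)=\min_i\tau_i(y)$. Every arc has length at most one and delay at least one.

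### 2.2 Problem Description

We observe the point set
$$I_t=\{y:\tau(y)\le t<\tau(y)+Y_y\}.$$
Source $\zeta_i$ *survives* if $\tau_i$ is finite at infinitely many nodes. Let $\sigma$ be the uniform probability measure on the unit sphere. The *exposure* of a surviving source $\zeta_i$ is
$$\sigma\{u:\langle\zeta_i,u\rangle>\langle\zeta_j,u\rangle\text{ for every other surviving }\zeta_j\}.$$
It is positive exactly when $\zeta_i$ is a vertex of the convex hull of the surviving sources. If two sources survive, each has exposure $1/2$.

### 2.3 Local Connectivity

All nodes in this subsection are ordinary, and $B(x,\ell)$ is a closed Euclidean ball. A node $x$ is *$\ell$-emitting* if an open path from $x$ leaves $B(x,\ell)$. It is *$\ell$-receiving* if an open path from outside $B(x,\ell)$ ends at $x$. It is an *$\ell$-hub* if it is both.

Put $K=d+2$. A site $z\in\mathbb Z^d$ is *$\ell$-regular* if:

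1. $B(z,\ell)$ contains an $\ell$-hub;
2. whenever $x,y\in B(z,10\ell)$, $x$ is $\ell$-emitting and $y$ is $\ell$-receiving, an open path in $B(z,20d\ell)$ of delay at most $\ell^K$ leads from $x$ to $y$.

This event depends only on the network inside $B(z,20d\ell)$. Our standing assumption is that, for some $c,C>0$ and all integers $\ell\ge1$,
$$P(0\text{ is not }\ell\text{-regular})\le Ce^{-c\sqrt\ell}.\tag{LC}$$

## 3 Main Results

### 3.1 Multi-Source Detection on Geometric Networks

**Algorithm 1. Localization and Voting**

*Input:* a nonempty snapshot $I_t$, an exposure level $\delta\in(0,1)$ and a radius $r$.

1. Compute $h(u)=\max_{y\in I_t}\langle y,u\rangle$ for unit vectors $u$.
2. Fix $\beta\in(0,1)$ with $\sigma\{|u_1|<2\beta\}\le\delta^3/2$. Fix a partition of the sphere into finitely many *patches* $P_k$ of positive measure and diameter at most $\beta$. These choices depend only on $d$ and $\delta$.
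3. For each $k$, find $(z_k,a_k)\in\mathbb R^d\times\mathbb R$ minimizing $\int_{P_k}(h(u)-\langle z_k,u\rangle-a_k)^2\,d\sigma(u)$.
4. Call $z_k$ *popular* if the patches $P_j$ with $|z_j-z_k|\le2r$ have total measure at least $\delta/2$.
5. Output a maximal set of popular points with pairwise distances greater than $6r$.

As an example, suppose that the front were exactly the boundary of the union of two balls of radius $a$ about $\zeta_1$ and $\zeta_2$. Then $h(u)=a+\max_i\langle\zeta_i,u\rangle$. Every patch that lies on one side of the equator orthogonal to $\zeta_1-\zeta_2$ returns a source exactly. The remaining patches are outvoted.

### 3.2 Performance Analysis

For a sufficiently large constant $A$ and $t\ge3$, define
$$\Delta_t=\begin{cases}1,&d\ge6,\\ t^{(5-d)/8}(\log t)^A,&2\le d\le5.\end{cases}$$
All constants may depend on $d,\rho,f,p,q$. They never depend on $t$ or on the positions of the sources.

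**Theorem 1.** *Assume (LC). For all $\delta,\epsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose that*
$$S\le1/\delta,\qquad r\ge C\Delta_t,\qquad\min_{i\ne j}|\zeta_i-\zeta_j|>10r,\qquad t\ge C\big(1+\max_{i,j}|\zeta_i-\zeta_j|\big).$$
*Then, with probability at least $1-\epsilon$, either no source survives or both of the following hold.*

*(a) Every output of Algorithm 1 is within $3r$ of a surviving source, and different outputs correspond to different sources.*

*(b) Every surviving source of exposure at least $\delta$ is within $3r$ of an output.*

*If $S=1$, no tuning is needed. The Steiner point $\hat\zeta=d\int u\,h(u)\,d\sigma(u)$ satisfies*
$$P(|\hat\zeta-\zeta_1|>s\Delta_t\mid\zeta_1\text{ survives})\le C_ks^{-k}\qquad(k,s\ge1,\ t\ge3).\tag{1}$$

In particular, when all surviving sources have exposure at least $\delta$, (a) and (b) say that the algorithm counts them exactly.

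**Proposition 2.** *Condition (LC) holds in each of these cases:*

*(a) for any $d,f,q,p$, when $\rho\ge\rho_0(d,f,q)$;*

*(b) for $f=\mathbf 1_{[0,1]}$ with $p=0$ or $q=1$, at every density above the continuum percolation threshold.*

Proposition 2 is proved in Appendix A. The proof of Theorem 1, in Section 4, has four steps.

1. Passage times are Euclidean up to a square-root error. Hence a geodesic to the front deviates from its final direction, at distance $N$, by an angle of at most about $N^{-1/4}$.
2. A unit cube at distance $N$ therefore lies on the geodesics of at most about a fraction $N^{-(d-1)/4}$ of the directions. The squared influences of these cubes on an angular average sum to at most about $N^{1-(d-1)/4}$. This is summable over dyadic $N$ when $d\ge6$.
3. In any fixed direction, the foremost currently infected node trails the foremost ever-infected node by a bounded distance, in probability.
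4. On most patches a single source determines the front.

### 3.3 Limits of Detection

The next theorem shows that an exposure condition is needed.

**Theorem 3.** *Assume (LC) and $p>0$. For every $S\ge2$ and $\beta,\epsilon\in(0,1)$ there is a $C$ with the following property. Let $|\zeta_i-\zeta_S|\ge C$ for all $i<S$. Run the process twice with the same network and the same variables, making $\zeta_S$ initially susceptible in the second run. With probability at least $1-\epsilon$, the following implication holds. If for every unit vector $u$ some surviving $\zeta_i$, $i<S$, has $\langle\zeta_i-\zeta_S,u\rangle\ge\beta|\zeta_i-\zeta_S|$, then the two snapshots coincide for all sufficiently large $t$.*

Some restriction on the dimension is also needed.

**Theorem 4.** *Let $d=2$ and $p>0$. Assume (LC), and suppose that $\sqrt f$ and $\sqrt{1-f}$ are Lipschitz. For every $\epsilon>0$ there is an $\eta>0$ such that, for large $t$, the laws of $I_t$ given survival, for a single source at $0$ and for a single source at $\eta\sqrt{\log t}\,e_1$, are within $\epsilon$ in total variation.*

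Thus, in this setting, no estimator based on the point set $I_t$ has bounded error. Theorem 4 does not cover estimators that also use the positions of the healthy nodes.

## 4 Proof of Theorem 1

An event holds *with overwhelming probability* (w.o.p.) in $N$ if it fails with probability $O(N^{-k})$ for every $k$. We write $\tilde O(g)$ for a quantity of absolute value at most $Cg(\log N)^C$, where $N$ is the length scale under discussion. A *dyadic* number is a power of two. The parameter $R$ always exceeds a sufficiently large constant.

### 4.1 Repairing Paths

Let $Q_z=z+[0,1)^d$. We represent the model by independent coordinates $\omega=(\omega_z)_{z\in\mathbb Z^d}$. Coordinate $\omega_z$ lists the nodes in $Q_z$, their infectious periods, and an array of uniform variables from which edges and delays are read. An arc is then determined by the coordinates of the cubes containing its ends.

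Put $\ell_z=\lceil\log^4(R+|z|)\rceil$ and $\Lambda_z=\ell_z^K$. Let $\Omega_R$ be the event that every $z$ is $\ell$-regular for all integers $\ell\ge\ell_z$. By (LC), it holds w.o.p. in $R$. On $\Omega_R$, choose an $\ell_z$-hub $v_z\in B(z,\ell_z)$. These hubs have two properties.

* **(H1)** $v_z$ is an $\ell$-hub for every $\ell$.
* **(H2)** Let $x\in B(z,10\ell_z)$. If $x$ is $\ell_z$-emitting, then $T(x,v_z)\le\Lambda_z$. If $x$ is $\ell_z$-receiving, then $T(v_z,x)\le\Lambda_z$.

Property (H2) is immediate from regularity. For (H1), let $\ell\ge\ell_z$. An $\ell$-hub in $B(z,\ell)$ and an $(\ell+1)$-hub in $B(z,\ell+1)$ can reach each other. By induction, the set of nodes reachable from $v_z$ and the set of nodes that can reach $v_z$ are both unbounded.

By (H1) and the Mecke formula, a single source survives with positive probability.

Below, primes refer to a second configuration $\omega'$.

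**Lemma 5.** *Let $\omega'\in\Omega_R$. Let $\gamma$ be an open path of ordinary nodes in $\omega$, of delay $w$, from a node of $Q_a$ to a node $y\in Q_b$. Let $Z$ be the set of $z$ such that $\gamma$ visits $Q_z$ and $\omega_z\ne\omega'_z$.*

*(a) $T'(v'_a,v'_b)\le w+2\sum_{z\in Z\cup\{a,b\}}\Lambda_z$.*

*(b) With $\Lambda=\sum_{z\in Z\cup\{a\}}\Lambda_z$, some node $y'$ of $\omega'$ satisfies $T'(v'_a,y')\le w+2\Lambda$ and $|y'-y|\le\Lambda$.*

*Proof.* Mark the cubes indexed by the relevant sum, and set $z_0=a$. Given $z_j$, follow $\gamma$ from its last visit to $Q_{z_j}$ until it next enters a marked cube, and call that cube $Q_{z_{j+1}}$. Let $\gamma_j$ be the possibly empty stretch strictly between these two visits. The procedure stops at some $z_k$ and leaves a final stretch $\gamma_k$. The $z_j$ are distinct, and each stretch is open in $\omega'$ with unchanged delay $w(\gamma_j)$. In case (a), $z_k=b$.

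We claim that, for $j<k$,
$$T'(v'_{z_j},v'_{z_{j+1}})\le w(\gamma_j)+\Lambda_{z_j}+\Lambda_{z_{j+1}}.\tag{2}$$
Write $\ell=\ell_{z_j}$ and $\bar\ell=\ell_{z_{j+1}}$. Let $x,\bar x$ be the first and last nodes of $\gamma_j$. If $\gamma_j$ is empty or $|x-\bar x|\le\ell+\bar\ell+1$, both hubs lie within $10\max(\ell,\bar\ell)$ of the site with the larger scale. Then (H1) and (H2) give (2).

Otherwise, let $x_1$ be the first node of $\gamma_j$ outside $B(x,\ell)$, and $x_2$ its last node outside $B(\bar x,\bar\ell)$. Since $|x_1-\bar x|>\bar\ell$, the node $x_2$ does not precede $x_1$. In $\omega'$, $x_1$ is $\ell$-receiving and $x_2$ is $\bar\ell$-emitting. Go from $v'_{z_j}$ to $x_1$ by (H2), along $\gamma_j$ to $x_2$, and on to $v'_{z_{j+1}}$ by (H2). This proves (2), and summing proves (a).

For (b), suppose that $\gamma_k$ is empty or stays within $\ell_{z_k}$ of its first node. Then take $y'=v'_{z_k}$. Otherwise enter $\gamma_k$ from $v'_{z_k}$ as above and take $y'=y$. ∎

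**Lemma 6** (Talagrand [12]). *Let $F$ be a real random variable defined on an event $E$. Suppose that for each $\omega\in E$ there are $\alpha_z\ge0$, vanishing outside a fixed finite set, with $\sum\alpha_z^2\le V$ and*
$$F(\omega')\ge F(\omega)-\kappa-\sum_z\alpha_z\mathbf 1\{\omega_z\ne\omega'_z\}\quad\text{for all }\omega'\in E.$$
*Then, for all $m$ and $s>0$,*
$$P(E,\ F\ge m+\kappa+s)\,P(E,\ F\le m)\le e^{-s^2/(4V)}.$$

This is the convex distance inequality, since every point of the first event has convex distance at least $s/\sqrt V$ from the second.

### 4.2 Passage Times and Geodesics

**Lemma 7.** *There is a $\mu\in[1,\infty)$ such that, w.o.p. in $N$, all ordinary nodes $x,y\in B(0,N)$ satisfy*
$$T(x,y)\ge\mu|x-y|-\tilde O(\sqrt N).$$
*On the same event, $T(x,y)\le\mu|x-y|+\tilde O(\sqrt N)$ whenever $x$ is $\sqrt N$-emitting and $y$ is $\sqrt N$-receiving.*

*Proof.* Work on $\Omega_N$. For points $a\in Q_z$ and $b\in Q_{z'}$ of $B(0,N^4)$, put $\bar T(a,b)=T(v_z,v_{z'})$. This function satisfies the triangle inequality. Chaining hubs gives $\bar T(a,b)=\tilde O(1+|a-b|)$. Hence moving $a$ and $b$ by at most $s$ changes $\bar T$ by $\tilde O(1+s)$. Lemma 5(a) with $\omega'=\omega$ gives
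$$T(x,y)\ge\bar T(x,y)-\tilde O(1).\tag{3}$$
By (H2), $T(x,y)\le\bar T(x,y)+\tilde O(1)$ when $x$ is $\sqrt N$-emitting and $y$ is $\sqrt N$-receiving.

*Concentration.* Let $n\in[\sqrt N,4N]$ be dyadic, and let $a,b\in B(0,N^3)$ be at distance $n$. Let $U$ be the minimum of $T(x,y)$ over $x\in B(a,\sqrt n)$ and $y\in B(b,\sqrt n)$. By Euclidean invariance its law depends only on $n$. Let $m(n)$ be its smallest median.

On $\Omega_N$ we have $U=\bar T(a,b)+\tilde O(\sqrt n)$, and an optimal path for $U$ has $\tilde O(n)$ nodes. Applying Lemma 5(a) to that path gives, for $\omega,\omega'\in\Omega_N$,
$$U(\omega')\le U(\omega)+\tilde O(\sqrt n)+\tilde O(1)\,|Z|.$$
Lemma 6, with $F=-U$ and $V=\tilde O(n)$, shows that $U=m(n)+\tilde O(\sqrt n)$ w.o.p. Take a union bound over a net of pairs of polynomial size. It follows that, w.o.p.,
$$\bar T(a,b)=m(n)+\tilde O(\sqrt n)\tag{4}$$
for all dyadic $n\in[\sqrt N,4N]$ and all $a,b\in B(0,N^2)$ with $\big||a-b|-n\big|\le\sqrt n$.

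*The medians.* Take $N=n$. The triangle inequality and (4) give $m(2n)\le2m(n)+\tilde O(\sqrt n)$. For the reverse bound, consider a geodesic from $x=v_0$ to $y=v_{2ne_1}$, and let $r_1=|x-y|/2-1$. Cut it at its first node $x_1$ outside $B(x,r_1)$, and again at the first later node outside $B(x_1,r_1)$. By (3) and (4), each of the first two pieces has delay at least $m(n)-\tilde O(\sqrt n)$.

Thus $m(2n)=2m(n)+\tilde O(\sqrt n)$. Dividing by $2n$ and summing over dyadic scales gives a finite $\mu$ with $m(n)=\mu n+\tilde O(\sqrt n)$. Since $U\ge n-2\sqrt n$, we have $\mu\ge1$.

*General distances.* The case $|x-y|<\sqrt N$ follows from the first paragraph. Otherwise write $|x-y|=n_1+\dots+n_j+r_0$, with distinct dyadic $n_i\ge\sqrt N$ and $\sqrt N\le r_0\le3\sqrt N$. Here $j=O(\log N)$. Subdividing the segment and using (4) gives the upper bound.

For the lower bound we may assume $T(x,y)\le2\mu N$, so a geodesic stays in $B(0,N^2)$. Cut it successively at the first node farther than $n_i$ from the previous cut. All cuts exist, because each overshoots by at most one and $j<r_0$. Apply (3) and (4) to the pieces. ∎

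Until Section 4.5 there is one source, at the origin. Let $\mathcal S$ be its survival event, and put
$$H_t(u)=\max\{\langle y,u\rangle:\tau(y)\le t\},$$
with $H_t=0$ for $t\le0$. A maximizer is called a *leader*. Note that $H_t\le H_{t+1}\le H_t+1$.

For dyadic $R$, let $E_R$ be the event that $\mathcal S$ and $\Omega_R$ hold, that all open arcs from the source have delay at most $\log^4R$, and that the conclusion of Lemma 7 holds for all dyadic $N\ge R$. Then $P(\mathcal S\setminus E_R)=O(R^{-k})$ for every $k$.

On $\mathcal S$, some open arc from the source leads to a node that is emitting at every scale. So on $E_R$, for dyadic $N\ge R$ and ordinary $y\in B(0,N)$,
$$\begin{aligned}\tau(y)&\ge\mu|y|-\tilde O(\sqrt N),\\ \tau(y)&\le\mu|y|+\tilde O(\sqrt N)\quad\text{if $y$ is $\sqrt N$-receiving.}\end{aligned}\tag{5}$$

Let $\gamma$ be a geodesic from the source to $y$. For each dyadic $N\ge R$ such that $\gamma$ leaves $B(0,N)$, let $y_N$ be its first node outside that ball. Let $\gamma_N$ be its part from $y_N$ to $y_{2N}$, or to $y$ if $y_{2N}$ does not exist.

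**Lemma 8.** *On $E_R$ the following hold.*

*(a) For $t\ge8\mu R$ and every $u$, we have $H_t(u)=t/\mu+\tilde O(\sqrt t)$, and each leader $y$ has $\angle(y,u)=\tilde O(t^{-1/4})$.*

*(b) Every $x\in\gamma_N$ satisfies $\tau(x)\le3\mu N$, $|x|\ge N/2$ and $\angle(x,y)=\tilde O(N^{-1/4})$.*

*Proof.* (a) By (5), the nodes infected by time $t$ have norm at most $t/\mu+\tilde O(\sqrt t)$. For large $C$, the hub of the cube containing $(t/\mu-\sqrt t\log^Ct)u$ is among them. This gives the first assertion, and also $1-\cos\angle(y,u)=\tilde O(t^{-1/2})$.

(b) We have $|x|\le2N+1$. Both $y_N$ and the first ordinary node of $\gamma$ can reach $x$, and they are more than $N-1$ apart. So $x$ is $\sqrt{4N}$-receiving, and (5) at scale $4N$ gives $\tau(x)\le3\mu N$. Applying (5) and Lemma 7 to $\tau(y_N)+T(y_N,x)=\tau(x)$ gives
$$|y_N|+|x-y_N|\le|x|+\tilde O(\sqrt N).$$
Hence $|x|\ge N/2$. Since $|x-y_N|\ge|x|-|y_N|\cos\angle(x,y_N)$, we also get $\angle(x,y_N)=\tilde O(N^{-1/4})$. This applies in particular to the last node of $\gamma_N$. Summing over the scales $N,2N,4N,\dots$ completes the proof. ∎

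### 4.3 Angular Averages of the Front

By rotational invariance, $\bar H_t=E[H_t(u)\mid\mathcal S]$ does not depend on $u$.

**Lemma 9.** *For every measurable $\varphi$ with $|\varphi|\le1$, all $k,s\ge1$ and all $t\ge3$,*
$$P\Big(\mathcal S,\ \Big|\int\varphi\,(H_t-\bar H_t)\,d\sigma\Big|>s\Delta_t\Big)\le C_ks^{-k}.$$

*Proof.* We may assume $0\le\varphi\le1$. Put $F=\int\varphi H_t\,d\sigma$. Let $t\ge8\mu R$ and $\omega,\omega'\in E_R$. For each $u$, choose measurably a geodesic $\gamma(u)$ to a leader in $\omega$.

Apply Lemma 5(b) to $\gamma(u)$ with the source removed, and write $Z(u)$ for its set of changed cubes. Its initial cube $Q_a$ has $|a|\le1+\sqrt d$. By (H2), $\tau'(v'_a)\le\log^4R+\Lambda_a$. So in $\omega'$ a node within $\Lambda$ of the leader is infected by time $t+2\Lambda+\Lambda_a+\log^4R$. Since $H'$ grows by at most one per slot,
$$H'_t(u)\ge H_t(u)-\sqrt R-3\sum_{z\in Z(u)}\Lambda_z.$$
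Integrating against $\varphi$ gives the hypothesis of Lemma 6, with
$$\kappa=\sqrt R,\qquad\alpha_z=3\Lambda_z\,\sigma\{u:\gamma(u)\text{ visits }Q_z\}.$$

To bound $\|\alpha\|_2$, let $\pi_{z,N}=\sigma\{u:\gamma_N(u)\text{ visits }Q_z\}$. Only scales $N\le t$ occur. By Lemma 8, $\gamma_N(u)$ has at most $3\mu N$ nodes, and the directions counted by $\pi_{z,N}$ lie in a cap of radius $\tilde O(N^{-1/4})$. Therefore
$$\sum_z\pi_{z,N}\le3\mu N,\qquad\max_z\pi_{z,N}=\tilde O(N^{-(d-1)/4}).$$
On these cubes $\Lambda_z\le(\log N)^C$. Hence
$$\Big(\sum_z\Lambda_z^2\pi_{z,N}^2\Big)^{1/2}=\tilde O(N^{(5-d)/8}).$$
The part of $\gamma(u)$ before $y_R$ has at most $3\mu R$ nodes and contributes $\tilde O(\sqrt R)$ in the same way. The triangle inequality, summed over dyadic $N\le t$, gives the deterministic bound
$$\|\alpha\|_2\le\sqrt V:=\sqrt R\,(\log R)^C+C\Delta_t.\tag{6}$$

Let $M$ be a median of $F$ given $\mathcal S$. Each of $E_R\cap\{F\le M\}$ and $E_R\cap\{F\ge M\}$ has probability at least $P(\mathcal S)/4$. Apply Lemma 6 on both sides of $M$, with $s=\sqrt V\log R$. As $\sqrt R+\sqrt V\log R\le R\Delta_t$, we obtain
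$$P(\mathcal S,\ |F-M|>8\mu R\Delta_t)=O(R^{-k}).$$
This also holds when $t<8\mu R$, because $0\le F\le t$. The bound is thus uniform in $t$ and $\varphi$. Integrating the tail gives $|E[F\mid\mathcal S]-M|\le C\Delta_t$. Finally, $E[F\mid\mathcal S]=\bar H_t\int\varphi\,d\sigma$. ∎

### 4.4 The Front Does Not Stall

The snapshot does not reveal $H_t$, because a leader may have recovered. We will bound the difference by
$$L_t(u)=\min\{j\ge1:H_{t+j}(u)>H_t(u)\}.$$
A union bound over the possible positions of the leader would lose a power of $\log t$. The next lemma avoids this loss.

**Lemma 10.** *For all $t\ge0$, all $u$, and all $k,L\ge1$, we have $P(\mathcal S,\ L_t(u)>L)\le C_kL^{-k}$.*

*Proof.* Take $u=e_1$, omit it from the notation, and call the first coordinate *height*. Put $\theta=1/(K+2)$ and $c_0=1-2^{-\theta}$.

**Claim 1.** *For dyadic $J$ and $b=J^\theta$, uniformly in the integer $s$,*
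$$P(H_s-H_{s-J}\ge c_0b,\ \ H_{s+J/2}-H_s\le b)=O(J^{-k}).\tag{7}$$

We first deduce the lemma. Let $L$ be large and dyadic, and suppose that $H_{t+L}=H_t$. Let $J\ge L$ be the least dyadic number with $H_t-H_{t-J}\ge J^\theta$. If $J=L$, the event in (7) occurs with $s=t$. If $J>L$, it occurs with $s=t-J/2$, by minimality of $J$. These possibilities have total probability $O(L^{-k})$.

If there is no such $J$, let $J$ instead be the least dyadic number that is at least $\max(L,t)$. Then $H_{J/2}\le H_{t+L}=H_t<J^\theta$. By Lemma 8(a), with $R$ of order $J$, this happens on $\mathcal S$ with probability $O(J^{-k})$. The lemma follows.

*Proof of Claim 1.* We may assume that $J$ is large. Let $b_1=\lfloor c_0b\rfloor-3$. On the event in (7), define the integer $a$ by $a+b_1\le H_s<a+b_1+1$. Then $a\ge2$, and both of the following events occur:
$$A_a=\{H_{s-J}\le a-1<H_s\},\qquad B_a=\{H_s\ge a+b_1,\ H_{s+J/2}\le a+2b\}.$$
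Since $H_s-H_{s-J}\le J$, we have $\sum_aP(A_a)\le J$.

Now fix $a\ge2$. Let $\mathcal F_a$ be generated by the network of nodes of height at most $a$, with all its variables. Let $\tau^-$ be the infection time in that network. A path first exceeds height $a-1$ at a node of height at most $a$, so $A_a\in\mathcal F_a$. It suffices to show that $P(B_a\mid\mathcal F_a)=O(J^{-k})$ on $A_a$, uniformly and for every $k$.

Divide the unit cubes into *cells* of side $1/(4d)$. Nodes in cells sharing a face are within distance $1/2$. For a cell $j$ in the layer of heights $(a,a+1]$, call a node $y$ of $j$ an *entry node* if it has an open arc from a node $x$ of height at most $a$ with $\tau^-(x)+X_{xy}\le s$. Let $W_j$ be the event that $j$ has an entry node, and put
$$\Theta=\sum_jP(W_j\mid\mathcal F_a).$$
We give one bound that is useful for small $\Theta$ and one for large $\Theta$.

*Few entries.* Put $\ell=\lfloor b_1/(30d)\rfloor$. Let $G_j$ be the event that all sites of height at least $a+b_1$ within distance $2J$ of $j$ are $\ell$-regular. It depends only on the network above height $a+1$. It is therefore independent of $\mathcal F_a$ and $W_j$ jointly.

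On $A_a\cap B_a$, take a geodesic to a node $y\in Q_z$ of height at least $a+b_1$ with $\tau(y)\le s$. Its first node above height $a$ is an entry node of some cell $j$. That node is infected after time $s-J$, so it lies within $J$ of $y$. The last node of the geodesic outside $B(y,\ell)$ is $\ell$-emitting and is infected by time $s$.

If $G_j$ held, we could continue from this node through $\ell$-hubs near $z,z+e_1,\dots,z+\lceil3b\rceil e_1$. This would take the infection above height $a+2b$ within $5b^{K+1}\le J/2$ further slots, contradicting $B_a$. So $W_j\cap G_j^c$ occurs for some $j$. Hence, on $A_a$,
$$P(B_a\mid\mathcal F_a)\le C\Theta J^de^{-c\sqrt\ell}.\tag{8}$$

*Many entries.* For an integer $n$, call an ordinary node in the layer $(n,n+1]$ a *launcher* if an open path of delay at most $J/4$ leads from it to a height above $n+2b$, with all its other nodes above height $n+1$.

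Chain $\ell$-hubs near the sites $ie_1$, for $-\ell\le i\le\lceil3b\rceil$. With probability at least $1/2$, this gives an open path in $B(0,J)$, of delay at most $J/4$, from height at most $0$ to height above $2b$. Its last node of height at most $1$ is a launcher. Hence some cell of the layer $(0,1]$ contains a launcher with probability at least $cJ^{-d}$. By translation invariance, the same holds for some cell $j'$ of the layer $(a+1,a+2]$ directly above any given cell $j$.

Let $W_j^+$ be the event that:

* $j$ has an entry node, $j'$ has a launcher, and all cells between them are nonempty;
* taking the lexicographically first such node in each of these cells, the successive upward arcs are open with delay one.

There are at most $8d$ such arcs. The entry event, the launcher event, the intermediate cells and the variables of these arcs involve disjoint parts of the randomness. Also, an arc of delay one is open whatever the infectious period. Thus
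$$P(W_j^+\mid\mathcal F_a)\ge cJ^{-d}P(W_j\mid\mathcal F_a).$$

On $W_j^+$ the infection exceeds height $a+2b$ by time $s+8d+J/4$, so $B_a$ fails. Given $\mathcal F_a$, the events $W_j^+$ are independent for cells more than $3J$ apart. Split the cells into $O(J^d)$ classes with this separation, and keep the class with the largest sum of probabilities. This gives
$$P(B_a\mid\mathcal F_a)\le\exp(-cJ^{-2d}\Theta).\tag{9}$$
Use (8) if $\Theta\le J^{2d+1}$ and (9) otherwise. This proves the claim. ∎

### 4.5 Several Sources

Write $H^{(i)}_t(u)=\max\{\langle y,u\rangle:\tau_i(y)\le t\}$. Define $L_t^{(i)}$ and $E_R^{(i)}$ as above, using the ordinary nodes and $\zeta_i$ alone, with $\zeta_i$ as origin. The process $H^{(i)}_t(u)-\langle\zeta_i,u\rangle$ has the law of $H_t(u)$.

**Lemma 11.** *Given $R$ and $\beta\in(0,1)$, there is a $D_0$ with the following property. Suppose that $E_R^{(i)}\cap E_R^{(j)}$ holds, that $D=|\zeta_i-\zeta_j|\ge D_0$, and that $\langle\zeta_i-\zeta_j,u\rangle\ge\beta D$.*

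*(a) If $\tau_j(y)<\infty$, $|y-\zeta_j|>2D^{3/2}$ and $\angle(y-\zeta_j,u)\le\beta/4$, then $\tau_i(y)<\tau_j(y)$.*

*(b) $H^{(j)}_t(u)\le H^{(i)}_t(u)$ for all $t\ge8\mu R$.*

*Proof.* Translate so that $\zeta_j=0$.

(a) Take a dyadic $N\in[D^{3/2},2D^{3/2})$, and let $x=y_N$ on a geodesic from $\zeta_j$ to $y$. By Lemma 8(b), $\angle(x,u)\le\beta/2$. Hence
$$|x-\zeta_i|\le|x|-\frac{\langle\zeta_i,x\rangle}{|x|}+\frac{D^2}{2|x|}\le|x|-\frac{\beta D}2+\sqrt D.$$
The node $x$ is $\sqrt{4N}$-receiving. Applying (5) at scale $4N$ to both sources gives
$$\tau_i(x)-\tau_j(x)\le-\mu\beta D/2+\tilde O(D^{3/4})<0.$$
Continuing along the geodesic from $x$ to $y$ proves (a).

(b) If $t\le4\mu D^{3/2}$, Lemma 8(a) gives $H^{(i)}_t(u)-H^{(j)}_t(u)\ge\beta D-\tilde O(D^{3/4})>0$. For larger $t$, Lemma 8(a) shows that a leader of $\zeta_j$ satisfies the hypotheses of (a). ∎

We now prove Theorem 1. Choose $R$ so that, with probability at least $1-\epsilon/2$,
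$$\begin{gathered}\text{each }\zeta_i\text{ either satisfies }E_R^{(i)},\\ \text{or does not survive and has }\tau_i=\infty\text{ outside }B(\zeta_i,R).\end{gathered}\tag{10}$$
Work on this event, and assume that some source survives. Take $C$ large enough that all distances between sources exceed $D_0$ and $t\ge8\mu R$. By Lemma 8(a) and the lower bound on $t$, a large $C$ also ensures $H_t^{(i)}>H_t^{(j)}$ whenever $\zeta_i$ survives and $\zeta_j$ does not.

Call a patch *clean* if $|\langle\zeta_i-\zeta_j,u\rangle|\ge\beta|\zeta_i-\zeta_j|$ for all its points $u$ and all $i\ne j$. The other patches lie in at most $1/(2\delta^2)$ bands of half-width $2\beta$. Their total measure is at most $\delta/4$. On a clean patch, the order of the numbers $\langle\zeta_i,u\rangle$ is constant. Call the highest surviving source the *owner* of the patch.

**Claim 2.** *On a clean patch with owner $\zeta_i$,*
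$$H_t^{(i)}(u)-L_t^{(i)}(u)\le h(u)\le H_t^{(i)}(u).$$

*Proof of Claim 2.* By Lemma 11(b), $H_t^{(i)}(u)=\max_jH_t^{(j)}(u)$. This gives the upper bound.

Put $L=L_t^{(i)}(u)$. Some node $y$ has $\tau_i(y)=t+L$ and $\langle y,u\rangle>H_t^{(i)}(u)$. Hence $t<\tau(y)\le t+L$. On a path attaining $\tau(y)$, let $x$ be the last node infected by time $t$, and let $x^+$ be its successor. Then
$$t<\tau(x^+)=\tau(x)+X_{xx^+}\le\tau(x)+Y_x,$$
so $x\in I_t$. At most $L$ arcs separate $x$ from $y$, which gives the lower bound. ∎

The functions $1,u_1,\dots,u_d$ are linearly independent on any set of positive spherical measure. So $z_k=\int_{P_k}\psi_kh\,d\sigma$ for a bounded deterministic vector function $\psi_k$. This formula returns $z$ when $h(u)=\langle z,u\rangle+a$. If $P_k$ is clean with owner $\zeta_i$, Claim 2 gives
$$|z_k-\zeta_i|\le\Big|\int_{P_k}\psi_k\big(H_t^{(i)}-\langle\zeta_i,u\rangle-\bar H_t\big)d\sigma\Big|+\|\psi_k\|_\infty\int L_t^{(i)}\,d\sigma.$$
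Apply Lemmas 9 and 10 and a union bound over the boundedly many pairs $(i,k)$. For large $C$, outside an event of probability $\epsilon/2$, the right side is at most $r$ for all $k$ and all surviving $\zeta_i$.

It remains to check the vote. A popular point lies within $2r$ of the estimate from some clean patch, and hence within $3r$ of a surviving source. Outputs are more than $6r$ apart, so they correspond to different sources. This proves (a).

A surviving source of exposure at least $\delta$ owns clean patches of total measure at least $3\delta/4$. Their estimates are within $2r$ of one another, so they are popular. By maximality, some output lies within $7r$ of that source. This output is within $3r$ of some source, which must be the same one because sources are more than $10r$ apart. This proves (b).

When $S=1$, the proof of Claim 2 applies on $\mathcal S$ to every $u$ and $t$. We have $\int u\,d\sigma=0$ and $d\int u\langle\zeta_1,u\rangle\,d\sigma=\zeta_1$. By Lemma 10 and Jensen's inequality, every moment of $\mathbf 1_{\mathcal S}\int L_t\,d\sigma$ is bounded uniformly in $t$. Together with Lemma 9, this proves (1). ∎

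## 5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Choose $R$ so that (10) has probability at least $1-\epsilon$, and take $C=D_0$ from Lemma 11. In both runs, the infection time of a node lies between $\min_{i\le S}\tau_i$ and $\min_{i<S}\tau_i$.

These two functions differ at only finitely many nodes. This is clear if $\zeta_S$ does not survive. If it survives, apply Lemma 11(a) to each distant node $y$ with $\tau_S(y)<\infty$, taking $u$ in the direction of $y-\zeta_S$. Since $p>0$, the finitely many exceptional nodes are eventually healthy in both runs. ∎

*Proof of Theorem 4.* We first show that, for a surviving source at $0$,
$$I_t\cap B(0,\sqrt t)=\varnothing\quad\text{with probability }1-o(1).\tag{11}$$
Take a dyadic $N\in[\sqrt t,2\sqrt t)$ and work on $E_N$. Let $y\in B(0,\sqrt t)$ be an ordinary node with $\tau(y)<\infty$. If $y$ is $\sqrt N$-receiving, then $\tau(y)\le2\mu N$ by (5). Otherwise its geodesic lies in $B(0,2\sqrt N+1)$. With probability $1-o(1)$, that ball has $O(N)$ nodes and all delays in it are at most $\log^2N$. In both cases $\tau(y)<t/2$. With probability $1-o(1)$, all infectious periods in $B(0,\sqrt t)$ are also below $t/2$. This proves (11).

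Let $g=1$ on $B(0,t^{1/4})$, $g=0$ outside $B(0,\sqrt t)$, and $g(x)=2-4\log|x|/\log t$ in between. Put $s=\eta\sqrt{\log t}$ and $\Phi(x)=x+sg(x)e_1$. Then
$$s^2\int|\nabla g|^2=8\pi\eta^2.$$
For large $t$ we have $s|\nabla g|\le1/2$. So $\Phi$ is a bi-Lipschitz bijection. It is the identity outside $B(0,\sqrt t)$, and $\Phi(0)=se_1$.

Pull back by $\Phi$ the network with source $se_1$. The result has its source at $0$, Poisson intensity $\rho(1+s\partial_1g)$, and edge probabilities $f(|\Phi(x)-\Phi(y)|)$. We compare it with the original network with source $0$. We use two standard facts: the quantity $\int(\sqrt{dP}-\sqrt{dP'})^2$ bounds the squared total variation distance, and it is subadditive over products.

For the two Poisson processes this quantity is at most
$$\rho\int\big(\sqrt{1+s\partial_1g}-1\big)^2\le8\pi\rho\eta^2.$$
For the edges, given the positions, the Lipschitz assumptions bound it by
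$$Cs^2\sum_{|x-y|\le2}|g(x)-g(y)|^2.$$
Pairs containing the source contribute zero. Since $\int|g(x+v)-g(x)|^2dx\le|v|^2\int|\nabla g|^2$, the last display has expectation at most $C\eta^2$.

The two networks can therefore be coupled to agree, with all delays and infectious periods, with probability at least $1-C\eta$. When they agree, the survival events coincide, and the snapshot from $se_1$ is the image under $\Phi$ of the snapshot from $0$. By (11), on survival these two point sets are equal except with probability $o(1)$. Since $P(\mathcal S)>0$, a small $\eta$ completes the proof. ∎

## 6 Conclusion

Under (LC), constant-distance detection of well-separated, exposed sources extends from trees to random geometric networks of dimension at least six, and the number of sources need not be known. Three questions remain open here. We do not know whether bounded error is possible for $d=3,4,5$. We have not proved (LC) throughout the supercritical phase of the SIR model. Finally, the planar lower bound has not been extended to an observer who knows the whole network.

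## Appendix A: Proof of Proposition 2

We may assume that $\ell$ is large. Except with probability $Ce^{-c\sqrt\ell}$, the ball $B(0,20d\ell)$ has at most $\ell^{d+1}$ nodes and all delays in it are at most $\ell$. Every self-avoiding open path in the ball then has delay at most $\ell^K$. So only the connectivity requirements need proof.

**(a)** Call two unit cubes *adjacent* if their closures meet. Call a cube *good* if all $3^d$ cubes of the block centered on it are nonempty, and every node of the block can reach every other by an open path inside the block.

A cube is good with probability tending to one as $\rho\to\infty$, uniformly in $p$. Indeed, with probability tending to one, every cell of side $1/(4d)$ in the block has between $c\rho$ and $C\rho$ nodes. Let $x,y$ lie in the same cell or in cells sharing a face. Each third node in the cell of $x$ gives a path from $x$ to $y$ of two delay-one arcs, independently, with probability at least $(f_0q)^2$. A union bound over $x,y$ proves the assertion.

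Goodness has a bounded range of dependence. By counting connected sets of cubes, for large $\rho$ the following holds except with probability $Ce^{-c\sqrt\ell}$: every connected cluster of bad cubes meeting $B(0,20d\ell)$ has at most $\sqrt\ell$ cubes. Assume this event.

Given a segment in $B(0,12\ell)$, let $\mathcal C$ consist of the cubes meeting it, together with all bad clusters that contain or are adjacent to one of those cubes. Then $\mathcal C$ lies in a tube of radius $C\sqrt\ell$ about the segment. Let $\partial\mathcal C$ be the set of cubes adjacent to $\mathcal C$ that lie in the unbounded component of its complement. All of them are good.

We use a result of Timár [16, Lemma 2]. In a graph whose cycle space is generated by triangles, the outer boundary of a connected set that is visible from a given end is connected. This applies to the adjacency graph of the cubes. So $\partial\mathcal C$ is connected, and all nodes in its cubes can reach one another inside $B(0,20d\ell)$.

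For requirement 1, take a segment of length $6\ell$ centered at $0$. Then $\partial\mathcal C$ has cubes within $C\sqrt\ell$ of the center and of each end. A node of $\partial\mathcal C$ near the center is an $\ell$-hub.

For requirement 2, take an open path $\gamma\subset B(x,\ell+1)$ showing that $x$ is emitting, and an open path $\gamma'\subset B(y,\ell+1)$ showing that $y$ is receiving. Use the segment joining a closest pair $x'\in\gamma$, $y'\in\gamma'$. Some node of $\gamma$ is at least $\ell/2$ from $x'$. If it were within $2C\sqrt\ell$ of the segment, it would be closer to $y'$ than $x'$ is. So $\gamma$ meets both $\mathcal C$ and the unbounded component of its complement, and hence meets $\partial\mathcal C$. The same holds for $\gamma'$. Follow $\gamma$ from $x$ to $\partial\mathcal C$, pass through $\partial\mathcal C$ to $\gamma'$, and follow $\gamma'$ to $y$.

**(b)** Here every edge is open in both directions. We use the following theorem of Penrose and Pisztora [17]; see also [18, Ch. 10]. Fix a supercritical density and a small $\lambda>0$. Except with probability $Ce^{-cs}$, the graph induced on a cube of side $s$ has a component that crosses the cube, and it has no other component of diameter greater than $\lambda s$.

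Applied to $[-12\ell,12\ell]^d$, this puts all $\ell$-emitting and $\ell$-receiving nodes of $B(0,10\ell)$ in the crossing component, which gives requirement 2. Applied to $[-\ell/\sqrt d,\ell/\sqrt d]^d$, it gives a component in $B(0,\ell)$ of diameter at least $\ell/\sqrt d$. That component must belong to the crossing component of the larger cube, so its nodes are $\ell$-hubs. ∎
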